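# SPARE ELEMENTS FOR WEIGHTED MATROID INTERSECTION

Claude

*Autonomous unpublished manuscript*

## Abstract:

Two matroids are given on a weighted set $E$, and a heaviest common independent set of cardinality $k$ is wanted. How many elements of $E$ must be kept so that they contain an optimum, whichever $f$ weights are later lowered? Let $s(k,f)$ be this number in the worst case. When both matroids are representable over one field, known methods show that $(f+1)k^2$ elements suffice. We prove that no polynomial bound holds in general. For fixed $f$, the number $s(k,f)$ lies between $k^{f-1-o(1)}$ and $O(k^{f+1})$. When $f$ and $k/f$ both tend to infinity, it is $(k/f)^{(1+o(1))f}$. For $f\ge k$ and $k$ large, it is $f\cdot 2^{\Theta(k)}$. These lower bounds use only the weights 0 and 1. For $f\ge k$, exponentially many elements can be needed even when one matroid is binary. For matroids representable over two given fields, a bound polynomial in $k$ and $f$ holds if and only if the fields have the same characteristic.

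## 1. Introduction:

Take two matroids $M_1$ and $M_2$ on a finite set $E$, weights $w:E\to\mathbb R$, and a positive integer $k$. A set independent in both matroids is **feasible**. For $H\subseteq E$, problem $(P_k|H)$ asks for a feasible $k$-set of maximum weight inside $H$. We write $+$ for union, and logarithms are to base 2.

Brezovec, Cornuéjols and Glover [1985] gave two algorithms for this problem. The first improves a given feasible $k$-set, and they proposed it as a way to reoptimize after the weights are perturbed. The second removes artificial elements one at a time and repairs the optimum after each removal. In both, every iteration examines all the elements outside the current solution. If $E$ is much larger than $k$ and only a few weights will change, one would like to discard most of $E$ beforehand. We ask how much has to be kept.

Call $R\subseteq E$ an **$f$-preserver** if $R$ contains an optimal $k$-set of $(P_k|E-F)$ whenever $|F|\le f$ and this problem has a solution. It is equivalent to ask that $R$ contain an optimum for every $w'$ obtained from $w$ by lowering at most $f$ weights. Indeed, a large decrease acts as a deletion. Conversely, let $F$ be the set of lowered elements, let $I$ be optimal for $w'$, and let $I'\subseteq R$ be optimal for $w$ after $F-I$ is deleted. Then $w(I')\ge w(I)$ and $I'\cap F\subseteq I\cap F$, so $w'(I')\ge w'(I)$.

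Let $s(k,f)$ be the least number such that every instance has an $f$-preserver with at most that many elements.

For bases of a single matroid of rank $k$, the answer is of order $fk$; see Dey and Kavitha [2026]. For two matroids, upper bounds follow from the theory of representative sets. The linear algebra method of Lovász [1977], Marx [2009], and Kratsch and Wahlström [2020] gives $(f+1)k^2$ when both matroids are representable over one field. For arbitrary matroids, Huang and Ward [2023] constructed representative sets of size exponential in $k$. Huang, Kakimura, Kobayashi and Terao [2026] obtained related kernels of polynomial size when all the matroids but one have special structure, for instance when they are partition matroids. We know of no earlier lower bound on $s(k,f)$ beyond the order $fk^2$ attained by bipartite matchings.

Our main result is that, for $1\le f\le k$ and $\lambda=\lceil\log(6k/f)\rceil$,

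$$\frac1{8k}\left(\frac{k}{8f\lambda^2}\right)^{f}\ \le\ s(k,f)\ \le\ k\binom{k+f}{f}.$$

The upper bound is valid for any family of $k$-sets whatever. In this range, then, the intersection of two matroids is nearly as sensitive as a problem with no structure at all. Four deletions already separate arbitrary matroids from those representable over one field. It also follows that the exponential size of the sets of Huang and Ward cannot be avoided. These results are proved in Section 3. In Section 4 we show that a polynomial bound still fails when one matroid is binary, and when both are representable but in different characteristics.

The main tool is Lemma 3, which realizes point-hyperplane incidences with no large complete block in a matroid of small rank. The uncrossing argument behind it adapts, from unions to intersections, one that Balcan and Harvey [2018] used to build matroids from expanders. We also use the random coloring of Erdős [1947], and the explicit Ramsey construction of Frankl and Wilson [1981] in the two-field form of Alon [1998]. The upper bounds in Theorem 1 use known methods and are proved for comparison.

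## 2. Preliminary Results:

Call an element $e$ **$f$-critical** if, for some $F$ with $|F|\le f$, problem $(P_k|E-F)$ has a solution and every optimal solution contains $e$. An $f$-preserver must contain all the $f$-critical elements. The lemmas of this section serve to build instances with many of them.

**Lemma 1:** Let $k\ge b\ge1$ be integers, and let $H_j$, $j\in J$, be subsets of a finite set $E$. For $U\subseteq J$ put $H(U)=\bigcap_{j\in U}H_j$, with $H(\emptyset)=E$. Assume that $|H(U)|\le k-|U|$ whenever $b<|U|\le 2b$. Then the sets $S\subseteq E$ that satisfy

$$|S\cap H(U)|\le k-|U| \qquad (*)$$

for all $U$ with $|U|\le b$ are the independent sets of a matroid.

**Proof:** The family contains $\emptyset$ and is closed under taking subsets. By the assumption, its members satisfy $(*)$ for all $U$ with $|U|\le 2b$. We verify the circuit elimination axiom.

A minimal dependent set $C$ violates $(*)$ for some $U$ with $|U|\le b$. By minimality, $C\subseteq H(U)$ and $|C|=k-|U|+1$. Let $C'$ be another minimal dependent set, with corresponding index set $U'$, and let $e\in C\cap C'$.

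The set $C\cap C'$ is independent and lies in $H(U\cup U')$. Since $|U\cup U'|\le 2b$, it has at most $k-|U\cup U'|$ elements. Therefore

$$|(C\cup C')-e|\ \ge\ (k-|U|+1)+(k-|U'|+1)-(k-|U\cup U'|)-1\ =\ k-|U\cap U'|+1.$$

As $(C\cup C')-e$ lies in $H(U\cap U')$, it is dependent. □

**Lemma 2:** Let $k,f,a,b$ be positive integers such that $h=f+a+2b\le k$ and $\binom ka\le 2^b$. Let $A$ be a set of $k-1+f$ points. There is a family $\mathcal F$ of $f$-subsets of $A$, with $|\mathcal F|\ge \frac1{8k}(k/h)^f$, in which any $t$ distinct members cover

(i) at least $t+f-1$ points if $1\le t\le b$, and

(ii) at least $t+f-1+a$ points if $b<t\le 2b$.

**Proof:** Put $Q=\binom{k-1+f}{f}$ and $D=\binom hf$. There is nothing to check for $t=1$. For $2\le t\le 2b$, let $d_t=t-2$ if $t\le b$, and $d_t=t-2+a$ otherwise. Call a collection of $t$ distinct $f$-sets *bad* if it covers at most $f+d_t$ points.

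Note that $d_t\le k-1$ and $f+d_t\le h$. A bad collection can be specified by choosing one member, then $d_t$ further points, and then $t-1$ further members inside the resulting set of $f+d_t$ points. So there are at most $Q\binom{k}{d_t}D^{t-1}$ bad collections of size $t$. Moreover,

$$\binom{k}{d_t}\le 2^{t-1}k^{t-2}.$$

This is clear for $t\le b$. For $t>b$ it follows from $\binom{k}{t-2+a}\le k^{t-2}\binom ka\le k^{t-2}2^b$.

Select each $f$-set independently with probability $\pi=1/(4kD)$. The expected number of bad collections with all members selected is at most

$$\sum_{t\ge2}Q\,2^{t-1}k^{t-2}D^{t-1}\pi^t=\frac{Q\pi}{k}\sum_{t\ge2}2^{-(t-1)}\le\frac{Q\pi}{2}.$$

Remove one member from each of them. The remaining family satisfies (i) and (ii), and its expected size is at least $Q\pi/2=Q/(8kD)$. Finally, $Q/D\ge(k/h)^f$ because $k-1+f\ge k\ge h$. □

**Lemma 3:** Let $k,f,a,b$ and $A$ be as in Lemma 2, with $a\le b$, and let $\mathcal F$ be any family of $f$-subsets of $A$ satisfying (i) and (ii). Let $P$ be a finite set disjoint from $A$. Suppose that sets $P_F\subseteq P$, $F\in\mathcal F$, are given, any $a$ of which have fewer than $a$ elements in common. Then there is a matroid on $A+P$ such that, for all $F\in\mathcal F$ and $e\in P$,

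$$A-F+e \text{ is independent if and only if } e\notin P_F.$$

**Proof:** Put $H_F=(A-F)+P_F$. Let $U\subseteq\mathcal F$ with $b<|U|\le 2b$. By (ii), $H(U)$ has at most $k-|U|-a$ elements in $A$. Since $|U|>a$, it has fewer than $a$ elements in $P$. So Lemma 1 applies and gives a matroid.

Let $S=A-F+e$, a set of $k$ elements. If $e\in P_F$, then $S\subseteq H_F$, and $(*)$ fails for $U=\{F\}$.

Now assume $e\notin P_F$, and let $|U|\le b$. If $F\in U$, then $S\cap H(U)$ consists of the points of $A$ not covered by $U$. By (i) there are at most $k-|U|$ of them. If $F\notin U$, then $F$ and the members of $U$ together cover at least $|U|+f$ points. Thus $S\cap H(U)$ contains at most $k-1-|U|$ points of $A$, and possibly $e$. In both cases $(*)$ holds. □

The remaining two lemmas are needed only in Section 4. Let $P_j$, $j\in J$, be subsets of $P$. A **selector** for these sets, of **size** $r$ and **cost** $c$, consists of

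- a matroid $L$ on $X+P$, where $X$ is disjoint from $P$;
- a partition of $X$ into classes, with positive weights on $X$ that are distinct within each class;
- for each $j$, a set $F_j\subseteq X$ of at most $c$ elements.

These must satisfy the following condition. Delete $F_j$, and let $X_j$ consist of the heaviest remaining element of every class that still has one. Then $|X_j|=r$ and, for $e\in P$, the set $X_j+e$ is independent in $L$ if and only if $e\notin P_j$.

Lemma 3 gives a selector of size $k-1$ and cost $f$ whose classes are singletons. Vectors give another.

**Lemma 4:** Let $K$ be a field and $\Omega$ a finite set with a distinguished member $0$. For $j\in J$, let $u_j\in\{0,1\}^\Omega$ have $u_j(0)=1$ and at most $c$ other nonzero entries. For $e\in P$, let $v_e\in K^\Omega$. Then the sets $P_j=\{e: u_j\cdot v_e=0\}$ have a selector of size $|\Omega|-1$ and cost $c$ whose matroid is representable over $K$.

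**Proof:** Let $\delta_\sigma$, $\sigma\in\Omega$, be the unit vectors. For each $\sigma\ne0$ form a class $\{x_\sigma,y_\sigma\}$, in which $x_\sigma$ has weight 2 and $y_\sigma$ has weight 1. Represent $x_\sigma$ by $\delta_\sigma$, $y_\sigma$ by $\delta_\sigma-\delta_0$, and $e$ by $v_e$. Take $F_j=\{x_\sigma:\sigma\ne0,\ u_j(\sigma)=1\}$.

The $|\Omega|-1$ vectors of $X_j$ are linearly independent and orthogonal to $u_j$. Hence they span exactly the vectors orthogonal to $u_j$. □

**Lemma 5:** Let $P=\{e_j:j\in J\}$, and suppose that $P^1_j\cup P^2_j=P-e_j$ for every $j$. For $i=1,2$, suppose that the sets $P^i_j$ have a selector with matroid $L_i$, size $r_i$ and cost $c_i$. Then for all $k>r_1+r_2$ and $f\ge c_1+c_2$ there is an instance in which every element of $P$ is $f$-critical. Its matroid $M_i$ is representable over every field over which $L_i$ is.

**Proof:** Let $E$ be the disjoint union $P+X^1+X^2+Z$, where $|Z|=k-1-r_1-r_2$. The elements of $P$ get weight 0. Those of $Z$ get weight 1 and form singleton classes. Let $M_1$ be the direct sum of $L_1$ and the partition matroid allowing one element from each class of $X^2+Z$. Define $M_2$ symmetrically. Such partition matroids are representable over every field.

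Delete $F^1_j+F^2_j$. A feasible set has at most one element in each class. So its weight is at most that of $Y=X^1_j+X^2_j+Z$, with equality only if its part outside $P$ is $Y$. Now $|Y|=k-1$, and for $e\in P$ the set $Y+e$ is feasible exactly when $e\notin P^1_j\cup P^2_j$. Hence $Y+e_j$ is the only optimal $k$-set. □

## 3. Arbitrary Matroids:

We begin with the upper bounds. Say that $e$ **completes** a $(k-1)$-set $X$ if $X+e$ is a feasible $k$-set. Following Huang and Ward [2023], say that $R\subseteq T$ **represents** $T\subseteq E$ if, whenever $e\in T$ completes a set $X\subseteq E$, some $e'\in R$ with $w(e')\ge w(e)$ also completes $X$.

Let $\mathrm{Ram}(k+1)$ be the least $N$ such that every two-coloring of the pairs of an $N$-set has a monochromatic clique on $k+1$ points. Erdős and Szekeres [1935] showed that $\mathrm{Ram}(k+1)\le\binom{2k}{k}\le4^k$.

We also use the following theorem of Frankl [1982]. Let $I_1,\dots,I_m$ have at most $k$ elements each, and let $F_1,\dots,F_m$ have at most $f$ elements each. If $I_j\cap F_j=\emptyset$ for all $j$ and $I_i\cap F_j\neq\emptyset$ for all $i<j$, then $m\le\binom{k+f}{f}$.

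**Theorem 1:** For all positive integers $k$ and $f$:

(a) $s(k,f)\le k\binom{k+f}{f}$.

(b) $s(k,f)\le(f+1)\,\mathrm{Ram}(k+1)$.

(c) If $M_1$ and $M_2$ are representable over fields of the same characteristic, there is an $f$-preserver with at most $(f+1)k^2$ elements.

**Proof:** For (a), list the feasible $k$-sets by nonincreasing weight. For each $F$ with $|F|\le f$, mark the first one that avoids $F$, if there is one. Let $I_1,\dots,I_m$ be the marked sets in order, and let $F_j$ be a set for which $I_j$ was marked. These pairs satisfy the hypothesis of Frankl's theorem, and the union of the $I_j$ is an $f$-preserver.

For (b) and (c), we first represent an arbitrary set $T\subseteq E$. Scan $T$ by nonincreasing weight. Keep an element if it completes some set that no element kept earlier completes. The kept elements $e_1,\dots,e_m$ represent $T$. Let $X_j$ be a set that caused $e_j$ to be kept. Then $X_j$ spans $e_j$ in neither matroid, and for $i<j$ it spans $e_i$ in at least one.

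Color each pair $i<j$ with a matroid in which $X_j$ spans $e_i$. In a monochromatic clique, each element lies outside a flat that contains the earlier ones. So the clique is independent in that matroid. All its elements but the last are spanned by a $(k-1)$-set, so it has at most $k$ elements. Thus $m<\mathrm{Ram}(k+1)$.

Under the hypothesis of (c), pass to a common infinite extension field. By generic linear maps, represent the two matroids, truncated to rank $k$, by vectors $v^1_e$ and $v^2_e$ in dimension $k$. Let $\varphi^1_j$ and $\varphi^2_j$ be linear forms whose kernels are spanned by $X_j$ in the two representations. The $m\times m$ matrix with entries $\varphi^1_j(v^1_{e_i})\,\varphi^2_j(v^2_{e_i})$ is triangular with nonzero diagonal. It is also the entrywise product of two matrices of rank at most $k$. Thus $m\le k^2$.

Now choose $R_0,\dots,R_f$ in turn so that $R_i$ represents $E-(R_0+\dots+R_{i-1})$, and let $R$ be their union. A set $F$ with $|F|\le f$ misses some $R_i$. Take an optimal $k$-set $I$ of $(P_k|E-F)$ with $|I\cap R|$ maximum. An element of $I-R$ could be replaced by an element of $R_i$ with no loss of feasibility or weight. Hence $I\subseteq R$. □

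The next theorem is the main result.

**Theorem 2:** Let $1\le f\le k$ and $\lambda=\lceil\log(6k/f)\rceil$. There is an instance with weights 0 and 1 in which the number of $f$-critical elements is at least

$$\frac1{8k}\left(\frac{k}{8f\lambda^2}\right)^f.$$

**Proof:** If $k<8f\lambda^2$ the bound is less than 1, and two free matroids on $k$ elements will do. Otherwise put $a=3f\lambda$ and $b=a\lambda$. Since $\lambda\ge3$,

$$f+a+2b\le 8f\lambda^2\le k,\qquad \binom ka\le(3k/a)^a\le 2^b.$$

Take $A$ and $\mathcal F$ from Lemma 2. Then $N=|\mathcal F|$ is at least the bound in the statement. Also $N\le\binom{2k}{f}\le(6k/f)^f\le2^{f\lambda}$, so $a\ge2\log N+2$.

Color the cells of $\mathcal F\times\mathcal F$ with the colors 1 and 2, independently and uniformly. The expected number of monochromatic $a\times a$ submatrices is at most

$$2N^{2a}2^{-a^2}\le 2\cdot4^{-a}<1.$$

Fix a coloring that has none.

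Let $P$ contain one new element $e_F$ for each $F\in\mathcal F$. For $i=1,2$ put

$$P^i_F=\{e_{F'}: F'\ne F \text{ and the cell } (F,F') \text{ has color } i\}.$$

For fixed $i$, any $a$ of these sets have fewer than $a$ elements in common. Let $M_i$ be the matroid on $E=A+P$ that Lemma 3 provides. Give weight 1 to the elements of $A$ and weight 0 to those of $P$.

Delete a set $F\in\mathcal F$. Exactly $k-1$ elements of weight 1 remain. So a $k$-set has weight at most $k-1$, with equality only for the sets $A-F+e$ with $e\in P$. Such a set is feasible if and only if $e\notin P^1_F\cup P^2_F$, that is, $e=e_F$. Hence $A-F+e_F$ is the only optimal $k$-set, and $e_F$ is $f$-critical. □

Theorems 1 and 2 together give the growth of $s(k,f)$.

**Theorem 3:**

(a) For fixed $f$, $s(k,f)$ is $\Omega(k^{f-1}/\log^{2f}k)$ and $O(k^{f+1})$.

(b) If $f\to\infty$ and $k/f\to\infty$, then $s(k,f)=(k/f)^{(1+o(1))f}$.

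(c) There is a constant $\gamma>0$ such that $f\,2^{\gamma k}\le s(k,f)\le(f+1)4^k$ for all large $k$ and all $f\ge k$.

The lower bounds hold with weights 0 and 1.

**Proof:** Part (a) is immediate. For (b), the logarithms of the bounds in Theorems 1(a) and 2 both differ from $f\log(k/f)$ by $O(f\log\lambda+\log k)$. This is $o(f\log(k/f))$, since $\log k=\log f+\log(k/f)$.

The upper bound in (c) is Theorem 1(b). For the lower bound, let $k\ge2^{13}$ and apply Theorem 2 with $f_0=\lfloor k/2^{13}\rfloor$ in place of $f$. Then $\lambda\le17$ and $k/(8f_0\lambda^2)>3$, so $|P|\ge3^{f_0}/(8k)$.

Replace each $e_F$ by $f-f_0+1\ge f/2$ copies that are parallel in both matroids. Each copy is $f$-critical, as one sees by deleting $F$ and the other copies. □

The instance of Theorem 2 has further consequences. Take $f=f_0$ as in the last proof, so that $|P|=2^{\Omega(k)}$.

First, $e_F$ is the only element of $P$ that completes $A-F$. So no proper subset of $P$ represents $P$. If the weights 0 and 1 are interchanged, every set that represents $E$ contains $P$. The worst-case size of a representative set for two matroids is therefore $2^{\Theta(k)}$.

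Second, random choice does not help. Suppose that a random set $R$ contains an optimum of $(P_k|E-F)$ with probability at least $1/2$ for each fixed $F\in\mathcal F$. Then its expected size is at least $|P|/2$. This applies to any one-pass algorithm that can output only elements it has retained: present $P$ first, and then $A-F$.

The random coloring in the proof has a natural explanation. By the proof of Theorem 1(b), any instance with $N$ $f$-critical elements yields a two-coloring on at least $N/(f+1)$ points with no monochromatic clique of size $k+1$. So an exponential lower bound for $s(k,k)$ always contains an exponential lower bound for Ramsey numbers.

We have not determined the exact exponent in Theorem 3(a), nor the base of the exponential in Theorem 3(c).

## 4. Representable Matroids:

In this section we examine the hypothesis of Theorem 1(c).

Under that hypothesis, the bound has the right order for $f\ge2$, already for bipartite matchings. Let $q=\lceil k/2\rceil$, and take the complete bipartite graph $K_{q,q}$ with $f-1$ copies of each edge, all of weight 0. Attach a pendant edge of weight 1 to every node. If $k$ is even, add an isolated edge of weight 1, so that there are $k+1$ edges of weight 1 in either case. Delete the pendant edges at two adjacent nodes and all but one of the copies joining them. The remaining copy is then in the only optimal $k$-matching. So at least $(f-1)k^2/4$ edges are $f$-critical.

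It is not enough for one of the two matroids to be representable.

**Theorem 4:** Let $a\ge22$ be even, $k\ge65a$ and $f\ge2a$. There is an instance with $M_2$ binary that has at least $\lfloor2^{a/10}\rfloor$ $f$-critical elements.

**Proof:** Let $N=\lfloor2^{a/10}\rfloor$ and $P=\{e_1,\dots,e_N\}$. For $j=1,\dots,N$, choose $u'_j$ and $v'_j$ independently and uniformly in $GF(2)^a$. Put

$$u_j=(1,u'_j),\qquad v_j=(1+u'_j\cdot v'_j,\ v'_j),$$

so that $u_j\cdot v_j=1$. Define

$$P^1_j=\{e_l: l\neq j,\ u_j\cdot v_l=1\},\qquad P^2_j=\{e_l:u_j\cdot v_l=0\}.$$

Then $P^1_j\cup P^2_j=P-e_j$. By Lemma 4, the sets $P^2_j$ have a binary selector of size $a$ and cost $a$.

Suppose that $a$ of the sets $P^1_j$ share $a$ elements. Then there are disjoint index sets $S$ and $T$, each of size $a$, with $u_j\cdot v_l=1$ for all $j\in S$ and $l\in T$. We bound the probability of this for fixed $S$ and $T$.

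If the vectors $v'_l$, $l\in T$, have rank at most $a/2$, then some $a/2$ of them span the others. This has probability at most $2^a(2^{-a/2})^{a/2}$. Otherwise, condition on $u'_l$ and $v'_l$ for $l\in T$. Each $u'_j$, $j\in S$, must then solve an affine system of rank more than $a/2$. These vectors are independent, so the probability is at most $(2^{-a/2})^a$.

Summing over $S$ and $T$ gives at most

$$N^{2a}\cdot2\cdot2^{a-a^2/4}\le2^{a+1-a^2/20}<1.$$

So the vectors can be fixed in such a way that any $a$ of the sets $P^1_j$ have fewer than $a$ elements in common.

Apply Lemma 2 with $(64a,a,a,8a)$ in place of $(k,f,a,b)$. Its hypotheses hold, since $18a\le64a$ and $\binom{64a}{a}\le192^a\le2^{8a}$. The family obtained has at least $3^a/(512a)\ge N$ members. Keep $N$ of them. Lemma 3 now gives a selector for the sets $P^1_j$, of size $64a-1$ and cost $a$. Lemma 5 completes the proof. □

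Nor is it enough for both matroids to be representable. Here the construction is explicit.

**Theorem 5:** Let $K_1$ and $K_2$ be fields of different characteristics. There is a constant $\gamma>0$, depending on the characteristics, with the following property. For all large $f$ and all $k\ge f$, some instance with $M_1$ representable over $K_1$ and $M_2$ representable over $K_2$ has at least $k^{\gamma\log f/\log\log f}$ $f$-critical elements.

**Proof:** Let $p_i$ be the characteristic of $K_i$. We may assume that $p=p_1>p_2\ge0$. Let $d$ be the largest integer with $2d^{4pd}\le f$. For large $f$ we have $d\ge2$ and $d=\Theta(\log f/\log\log f)$. Put

$$m=d^2,\qquad \ell=\lfloor(k/2)^{1/(2pd)}\rfloor.$$

Since $k\ge f$, we have $\ell\ge m\ge 4$.

We first construct functions $g_i:\{0,\dots,m\}\to K_i$ of the form

$$g_i(\alpha)=\sum_{0\le t<pd}\beta_{it}\binom{\alpha}{t}\qquad(**)$$

such that $g_1(\alpha)$ and $g_2(\alpha)$ are both nonzero if and only if $\alpha=m$.

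If $p_i>0$, let $q_i$ be the least power of $p_i$ that exceeds $d$, so that $q_i\le pd$. Choose an integer $z_i\ge0$ with $m+z_i\equiv-1\pmod{q_i}$, and put

$$g_i(\alpha)=\binom{\alpha+z_i}{q_i-1}.$$

Vandermonde's identity gives the form $(**)$. By Lucas's theorem, $g_i(\alpha)\ne0$ in $K_i$ exactly when $\alpha\equiv m\pmod{q_i}$. If both characteristics are positive, this suffices, because $q_1$ and $q_2$ are coprime and $q_1q_2>m$.

If $p_2=0$, let $g_2(\alpha)$ be the product of the factors $\alpha-y$ over all integers $y$ with $0\le y<m$ and $y\equiv m\pmod{q_1}$. This polynomial has degree less than $d$, so it has the form $(**)$. It vanishes at every $\alpha<m$ where $g_1$ does not, and $g_2(m)\neq0$.

Now let $J$ be the set of words of length $m$ over an alphabet of $\ell$ letters, and let $P=\{e_j:j\in J\}$. Let $\Omega$ be the set of partial words $\sigma$ whose number $|\sigma|$ of specified positions is less than $pd$. Its distinguished member is the empty partial word. Put $u_j(\sigma)=1$ if $\sigma$ is a restriction of $j$, and $u_j(\sigma)=0$ otherwise. Put $v^i_j(\sigma)=\beta_{i,|\sigma|}\,u_j(\sigma)$.

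Two words $j$ and $j'$ that agree in exactly $\alpha$ positions have $\binom\alpha t$ common restrictions on $t$ positions. Hence

$$u_j\cdot v^i_{j'}=g_i(\alpha).$$

The sets $P^i_j=\{e_{j'}:u_j\cdot v^i_{j'}=0\}$ therefore satisfy $P^1_j\cup P^2_j=P-e_j$.

We have $|\Omega|\le(m\ell)^{pd}\le\ell^{2pd}\le k/2$, and each $u_j$ has at most $m^{pd}\le f/2$ nonzero entries. By Lemmas 4 and 5 there is an instance, with $M_i$ representable over $K_i$, in which all $\ell^m$ elements of $P$ are $f$-critical.

Finally, $\lfloor x\rfloor\ge\sqrt x$ for $x\ge4$. Thus $\ell\ge(k/2)^{1/(4pd)}$, and $\ell^m\ge(k/2)^{d/(4p)}$. □

Theorems 1(c) and 5 show that matroids representable over $K_1$ and $K_2$ always have $f$-preservers of size polynomial in $k$ and $f$ if and only if the two fields have the same characteristic. For example, $(k+1)k^2$ elements protect a pair of binary matroids against $k$ deletions, and the same holds for a pair of ternary matroids. One binary and one ternary matroid can require $k^{\Omega(\log k/\log\log k)}$ elements.
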